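# The Condition Number of Convex Matrix Completion with Subspace Prior Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-weight nuclear norm minimization completes an $n\times n$ matrix of rank $r$ with the help of estimates of its column and row spaces. Its known error bound multiplies the noise level by $\sqrt{pn}$, where $p$ is the sampling probability, however accurate the estimates are. We determine how far this factor can be reduced, as measured by the condition number of the program, that is, the reciprocal of its minimum conic singular value. Let $s_k$ and $t_k$ bound the sines of the principal angles on the two sides, and put $\Theta=\sum_k s_kt_k$. Assume that the true and prior subspaces are jointly incoherent and that $p$ is at least the usual $\log^2 n$ sampling rate. Explicit weights then achieve the factor $\sqrt p+\sqrt\Theta$. Our main result is a converse for $p\le1/2$: no convex regularizer has a better condition number, even one designed after seeing the sampling pattern. The two bounds agree up to a constant and the fourth root of the logarithm of the prior's coherence. We also show that one weight per subspace loses at most a factor of order $r^{1/4}$, and that this loss occurs.

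## I. Introduction

Let $\Omega$ contain each position of an $n\times n$ matrix independently with probability $p$. Let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero, and put $\mathcal R_\Omega=p^{-1}\mathcal P_\Omega$. In noisy matrix completion, a low-rank matrix $X$ is estimated from $Y=\mathcal R_\Omega(X+E)$, where $\|\mathcal R_\Omega E\|_F\le e$. A convex regularizer $f$ gives the program
$$\min_Z\ f(Z)\quad\text{s.t.}\quad\|Y-\mathcal R_\Omega Z\|_F\le e.\tag{1}$$

Suppose that $\widetilde U,\widetilde V\in\mathbb R^{n\times r}$ are orthonormal bases of estimates $\widetilde{\mathcal U},\widetilde{\mathcal V}$ of the column and row spaces. Fazael Ardakani, Rahmani and Daei [1] give each basis vector its own weight:
$$f_{\Lambda,\Gamma}(Z)=\|Q_UZQ_V\|_*,\qquad Q_U=\widetilde U\Lambda\widetilde U^T+P_{\widetilde{\mathcal U}^\perp},\qquad Q_V=\widetilde V\Gamma\widetilde V^T+P_{\widetilde{\mathcal V}^\perp}.\tag{2}$$
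Here $\Lambda=\operatorname{diag}(\lambda_k)$ and $\Gamma=\operatorname{diag}(\gamma_k)$ have diagonal entries in $(0,1]$. Under conditions on $p$, the weights and the angles, their main theorem states that a solution $\widehat X$ satisfies
$$\|\widehat X-X\|_F\lesssim\frac{\|X_{r^+}\|_*}{\sqrt p}+e\sqrt{pn},\tag{3}$$
where $X_{r^+}$ is the residual after truncation to rank $r$.

The angles do not appear in (3). This raises three questions. How much stability does an accurate prior provide? Are multiple weights needed to obtain it? Could a regularizer of a different form provide more?

### A. Contributions

We answer these questions for the condition number $\kappa$ of (1). This is the best constant in an error bound that covers every feasible point whose objective value is at most that of the truth. All results assume joint incoherence and the sampling condition (6) below.

1. The weights $\lambda_k=\sqrt{s_k}$, $\gamma_k=\sqrt{t_k}$ replace $\sqrt{pn}$ in (3) by $\sqrt p+\sqrt\Theta$. The angles need not be small (Theorem 1).
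2. For $p\le1/2$ and a prior of coherence $\mu$, **every convex regularizer** has $\kappa\gtrsim\sqrt p+\sqrt\Theta/\log^{1/4}(2\mu)$ at most matrices from an explicit random ensemble consistent with the prior. The regularizer may depend on the prior, on the bounds for the angles, and on $\Omega$ (Theorem 2).
3. One weight per subspace achieves $\sqrt p+r^{1/4}\sqrt\Theta$, and the exponent $1/4$ is sharp (Theorem 3).

### B. Prior Arts and Key Differences

The factor $\sqrt{pn}$ goes back to Candès and Plan [5]. It is retained in the analysis by Eftekhari, Yang and Wakin [3] of the single-weight program of [4], and in the later multi-weight paper [2]. The rule $\lambda\approx\sqrt{\tan\theta}$ for one small angle $\theta$ appears in [3]. Our weights apply essentially this rule to each direction. López [8] studies another weighted program whose noise term improves with the weight. That bound has an additional term for an inexact prior, which remains when there is no noise.

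The closest lower bound is due to Krahmer and Stöger [6]. For the unweighted nuclear norm and sampling with replacement, they show that $\kappa\gtrsim\sqrt r$ in our normalization. They take a null vector of the sampling operator that is close to the tangent space and tilt it into the descent cone. We use the same plan. However, they control the tilt through the formula for the subdifferential of the nuclear norm, and a general regularizer has no such formula. Our new step bounds the width of the subdifferential by the curvature of level sets in the factors of $X$, and then bounds that curvature on average.

Comparisons among convex regularizers have been made by other criteria, including restricted isometry conditions [10] and risk under Gaussian designs [11]. They do not cover entrywise sampling. The optimal sampling rate for unweighted noiseless completion was recently obtained in [9]. We do not optimize logarithms in the sampling rate.

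Our upper bound uses Gross's golfing scheme [12] with the norms of Chen [13]. The integration by parts in Lemma 3 is in the spirit of Ball's bound on Gaussian perimeter [14], and its cosine-squared density is familiar from the van Trees inequality [15].

### C. Outline and Notations

Section II gives the definitions, Section III the main results, and Section IV the comparison with a single weight. Section V concludes. Proofs are in the appendices.

We write $|x|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The vectors $e_i$ form the standard basis, and $P_{\mathcal U}$ is the orthogonal projection onto $\mathcal U$. The one-sided directional derivative of $f$ is $f'(X;H)$. The constants $c,C,C_0,C_1$, and those implicit in $\lesssim$, are absolute. We assume that $n$ exceeds an absolute constant.

## II. Prior Information and Conditioning

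Fix $\widetilde U,\widetilde V$, with coherence
$$\mu=\frac nr\max_i\max\{|\widetilde U^Te_i|^2,\ |\widetilde V^Te_i|^2\}\in[1,n/r].$$
Fix also $1\ge s_1\ge\dots\ge s_r>0$ and $1\ge t_1\ge\dots\ge t_r>0$, and put
$$\Theta=\sum_{k=1}^r s_kt_k.$$

**Definition 1.** For $\eta\ge1$, the class $\mathcal C=\mathcal C(s,t,\eta)$ consists of the rank-$r$ matrices whose column and row spaces $\mathcal U,\mathcal V$ satisfy
$$\widetilde U^TP_{\mathcal U^\perp}\widetilde U\preceq\operatorname{diag}(s)^2,\qquad\widetilde V^TP_{\mathcal V^\perp}\widetilde V\preceq\operatorname{diag}(t)^2,\tag{4}$$
and for which $\breve{\mathcal U}=\mathcal U+\widetilde{\mathcal U}$ and $\breve{\mathcal V}=\mathcal V+\widetilde{\mathcal V}$ satisfy
$$|P_{\breve{\mathcal U}}e_i|^2\le\eta r/n,\qquad|P_{\breve{\mathcal V}}e_i|^2\le\eta r/n\qquad(1\le i\le n).\tag{5}$$

If the columns of $\widetilde U,\widetilde V$ are principal vectors, as in [1], then (4) says that $\sin\theta_u(k)\le s_k$ and $\sin\theta_v(k)\le t_k$. The joint coherence (5) also appears in [1]–[3]. Throughout, we assume
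$$C_0\,\frac{\eta r\log^2n}{n}\le p\le1\tag{6}$$
with $C_0$ sufficiently large. The sampling condition in [1] can be weaker than (6) for very accurate priors.

**Definition 2.** The condition number of $f$ at $X$ is
$$\kappa(f,X)=\sup\left\{\frac{\|H\|_F}{\|\mathcal R_\Omega H\|_F}:\ H\ne0,\ f(X+H)\le f(X)\right\}.$$

This is the reciprocal of the minimum conic singular value [6], [7]. Every feasible point $Z$ of (1) with $f(Z)\le f(X)$, and hence every solution, satisfies $\|Z-X\|_F\le2\kappa e$. Taking $E=H/2$ and $Z=X+H$ shows that no smaller constant covers all such points.

## III. Optimality of Non-Uniform Weighting

We first give the guarantee for (2).

**Theorem 1.** *Fix $X_r\in\mathcal C$, assume (6), and set $\lambda_k=\sqrt{s_k}$, $\gamma_k=\sqrt{t_k}$. With probability at least $1-n^{-8}$,*
$$\kappa(f_{\Lambda,\Gamma},X_r)\lesssim\sqrt p+\sqrt\Theta.$$
*On the same event, for every $X=X_r+X_{r^+}$ and every admissible noise, each solution of (1) with $f=f_{\Lambda,\Gamma}$ satisfies*
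$$\|\widehat X-X\|_F\lesssim\frac{\|X_{r^+}\|_*}{\sqrt p}+e\left(\sqrt p+\sqrt\Theta\right).$$

*Proof.* See Appendix B.

Our main result is the converse.

**Theorem 2.** *Let $\eta\ge34\mu$, and assume (6) and $p\le1/2$. There is a bounded random matrix $X$, independent of $\Omega$ and with law determined by $\widetilde U,\widetilde V,s,t$, that lies in $\mathcal C$ with probability at least $1-n^{-8}$ and has the following property.*

*With probability at least $1-n^{-3}$, the set $\Omega$ is such that, for every $\delta\in(0,1)$ and every convex $f:\mathbb R^{n\times n}\to\mathbb R\cup\{+\infty\}$ that is finite near the support of $X$,*
$$\kappa(f,X)\ge c\left(\sqrt p+\frac{\delta\sqrt\Theta}{\log^{1/4}(2\mu)}\right)$$
*outside a set of matrices $X$ of probability at most $\delta+n^{-3}$.*

*Proof.* See Appendix C.

**Corollary 1.** *Under the assumptions of Theorem 2,*
$$\sqrt p+\frac{\sqrt\Theta}{\log^{1/4}(2\mu)}\ \lesssim\ \inf_{(f_\Omega)}\ \sup_{X\in\mathcal C}\ \operatorname*{median}_\Omega\ \kappa(f_\Omega,X)\ \lesssim\ \sqrt p+\sqrt\Theta,$$
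*where the infimum is over all rules assigning a finite convex function to each $\Omega$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, take $\delta=1/4$. With joint probability greater than $1/2$, we have $X\in\mathcal C$ and the bound of Theorem 2. Fubini's theorem gives a fixed $X\in\mathcal C$ for which the bound holds with probability greater than $1/2$. ∎

**Remark 1** (Required accuracy). On the tangent space at $X$, the ratio in Definition 2 is of order $\sqrt p$, by (7) below. This is the oracle value of [5]. For bounded $\mu$, a convex regularizer can attain it over $\mathcal C$ if and only if $\Theta\lesssim p$. When all $s_k,t_k$ equal $\sin\theta$ and $p\asymp r\log^2n/n$, this requires $\sin\theta\lesssim\log n/\sqrt n$.

**Remark 2** (No prior). If $s_k=t_k=1$, condition (4) is empty. Choosing $\widetilde U,\widetilde V$ of bounded coherence gives $\kappa\gtrsim\sqrt r$ for every convex regularizer. Thus the ill-conditioning found in [6] cannot be removed by the max-norm, by weights fitted to $\Omega$, or by any other convex penalty. The bound in [6] holds at each incoherent matrix. Ours must allow exceptions, because a regularizer can be tailored to one matrix.

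**Remark 3** (Scope). As in [6], the lower bound concerns arbitrarily small noise, and it does not assert that the exact minimizer of (1) has a large error. It does have two consequences for exact minimizers. Let $H$ be as in Definition 2.

- With noise $E=H$, the matrix $X+H$ minimizes $\|Y-\mathcal R_\Omega Z\|_F$ subject to $f(Z)\le f(X)$.
- Subtracting $\mathcal R_\Omega(H)\langle H,\cdot\rangle/\|H\|_F^2$ from $\mathcal R_\Omega$ destroys unique noiseless recovery. The norm of this perturbation can be taken arbitrarily close to $1/\kappa$.

## IV. Comparison with a Single Weight

Write $f_{\lambda,\gamma}$ for (2) with $\Lambda=\lambda I$ and $\Gamma=\gamma I$. The advantage of multiple weights is supported in [1], [2] by sufficient conditions and simulations. For conditioning, its worst-case size can be determined.

**Theorem 3.** *Assume (6).*

*(a) There are $\lambda,\gamma\in(0,1]$, depending only on $s,t$, such that for each $X\in\mathcal C$, with probability at least $1-n^{-8}$,*
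$$\kappa(f_{\lambda,\gamma},X)\lesssim\sqrt p+r^{1/4}\sqrt\Theta.$$

*(b) Let $n$ be a power of two, $r\ge2$, $\eta\ge2$ and $p\le1/(10\sqrt r)$. Let $s=(r^{-1/2},r^{-2},\dots,r^{-2})$ and $t=(1,\dots,1)$. There are priors with $\mu=1$ and a matrix $X\in\mathcal C$ such that, with probability at least $1-2n^{-8}$,*
$$\inf_{\lambda,\gamma\in(0,1]}\kappa(f_{\lambda,\gamma},X)\ge\frac13,\qquad\text{while}\qquad\kappa(f_{\Lambda,\Gamma},X)\lesssim r^{-1/4}$$
*for the weights of Theorem 1.*

*Proof.* See Appendix D.

In the example, the column prior is wrong in just one direction, and the row prior is orthogonal to the true row space. A single column weight cannot suit both the $r-1$ correct directions and the incorrect one.

## V. Conclusion

For priors of bounded coherence, and in the sampling range of Theorem 2, the best condition number available to a convex regularizer is of order $(p+\sum_ks_kt_k)^{1/2}$. The multi-weight nuclear norm attains it, while one weight per subspace can miss it by a factor $r^{1/4}$. We do not know whether the factor $\log^{1/4}(2\mu)$ can be removed for more coherent priors.

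## Appendix A. Required Lemmas and Background

### A. Published results

We use the following facts.

* **Matrix Bernstein inequality** [16]. Let $S_j$ be independent centered $d_1\times d_2$ matrices. If $\|S_j\|$, $\|\sum\mathbb ES_jS_j^T\|$ and $\|\sum\mathbb ES_j^TS_j\|$ are all at most $b$, then $\mathbb P(\|\sum S_j\|\ge\tau)\le(d_1+d_2)\exp(-c\tau^2/b)$ for $0<\tau\le1$.
* **Matrix Chernoff inequality** [16]. If $W$ has independent rows of squared norm at most $b$ and $\mathbb EW^TW=I_d$, then $\frac12I\preceq W^TW\preceq\frac32I$ except with probability $2d\exp(-c/b)$.
* **Spectral gap** [17, Theorem 5.2]. If $M$ is the indicator matrix of $\Omega$ and $np\ge\log n$, then $\|M-p\mathbf 1\mathbf 1^T\|\le C\sqrt{np}$ except with probability $n^{-10}$.
* **Alexandrov's theorem** [18]. A finite convex function on an open convex set has a second-order Taylor expansion at almost every point.

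### B. Supports and sampling

For $X\in\mathcal C$, define
$$T=\{Z:P_{\mathcal U^\perp}ZP_{\mathcal V^\perp}=0\}\ \subseteq\ \breve T=\{Z:P_{\breve{\mathcal U}^\perp}ZP_{\breve{\mathcal V}^\perp}=0\}.$$
Put $\ell=\eta r/n\le1$. Let $\|Z\|_\sharp$ be the smallest $a$ such that all entries of $Z$ have magnitude at most $a\ell$ and all rows and columns have norm at most $a\sqrt\ell$. The following estimates are essentially those of [13].

**Lemma 1.** *Fix $X\in\mathcal C$ and a matrix $Z$. Let $\mathcal R$ be the rescaled sampling operator at a rate $q\ge C\ell\log n$. With probability at least $1-n^{-10}$,*
$$\|\mathcal P_{\breve T}(\mathcal R-\mathcal I)\mathcal P_{\breve T}\|_{F\to F}\le\tfrac12,\qquad\|(\mathcal R-\mathcal I)Z\|\le\tfrac18\|Z\|_\sharp,\qquad\|\mathcal P_{\breve T}(\mathcal R-\mathcal I)Z\|_\sharp\le\tfrac12\|Z\|_\sharp.$$

*Proof.* Normalize $\|Z\|_\sharp=1$. The operator $\mathcal R-\mathcal I$ multiplies entries by independent centered variables $\delta_{ij}$ with $|\delta_{ij}|\le1/q$ and $\mathbb E\delta_{ij}^2\le1/q$. The matrices $W_{ij}=\mathcal P_{\breve T}(e_ie_j^T)$ satisfy
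$$\|W_{ij}\|_F^2\le2\ell,\qquad\sum_{ij}W_{ij}\otimes W_{ij}=\mathcal P_{\breve T},\qquad|e_a^TW_{ij}|^2\le P_{\breve{\mathcal U}}(a,i)^2+\ell\,1_{a=i}\le2\ell.$$
Also $\sum_iP_{\breve{\mathcal U}}(a,i)^2\le\ell$. Consequently each of the sums
$$\sum_{ij}\delta_{ij}W_{ij}\otimes W_{ij},\quad\sum_{ij}\delta_{ij}Z_{ij}e_ie_j^T,\quad\frac1\ell\sum_{ij}\delta_{ij}Z_{ij}\langle W_{ij},W_{aa'}\rangle,\quad\frac1{\sqrt\ell}\sum_{ij}\delta_{ij}Z_{ij}e_a^TW_{ij}$$
satisfies the hypotheses of Bernstein's inequality with $b=2\ell/q$. The last two are the normalized entries and rows of $\mathcal P_{\breve T}(\mathcal R-\mathcal I)Z$, and columns are treated symmetrically. Take $\tau=1/8$ and a union bound. ∎

For $q=p$, the first estimate gives
$$\tfrac p2\|Z\|_F^2\le\|\mathcal P_\Omega Z\|_F^2\le\tfrac{3p}2\|Z\|_F^2\qquad(Z\in\breve T).\tag{7}$$

**Lemma 2.** *Fix $X\in\mathcal C$ and assume (6). Suppose that the four sequences $\lambda_k$, $s_k/\lambda_k$, $\gamma_k$, $t_k/\gamma_k$ are non-increasing, and put*
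$$\Xi=\sum_k\left(\lambda_k^2+\frac{s_k^2}{\lambda_k^2}\right)\left(\gamma_k^2+\frac{t_k^2}{\gamma_k^2}\right).$$
*With probability at least $1-n^{-8}$, all $H$ and $\tau\ge0$ with $f_{\Lambda,\Gamma}(X+H)\le f_{\Lambda,\Gamma}(X)+\tau$ satisfy*
$$\|H\|_F\lesssim\tau/\sqrt p+\left(\sqrt p+\sqrt\Xi\right)\|\mathcal R_\Omega H\|_F.$$

*Proof.* See Appendix E.

### C. Convex functions

Suppose that $f$ is convex and finite near $X$, and that $X$ is not a global minimizer. Then
$$H\ne0,\quad f'(X;H)\le0\quad\Longrightarrow\quad\kappa(f,X)\ge\|H\|_F/\|\mathcal R_\Omega H\|_F.\tag{8}$$
To see this, choose $H_*$ with $f'(X;H_*)<0$. For $\tau>0$ we have $f'(X;H+\tau H_*)<0$, so a small positive multiple of $H+\tau H_*$ is admissible in Definition 2. Let $\tau\to0$.

Let $\rho(z)=\cos^2(\pi z/2)$ on $[-1,1]$. This probability density has mean zero and variance $\sigma^2=\frac13-\frac2{\pi^2}\in(\frac18,\frac17)$. It also satisfies $\int(\rho')^2/\rho=\pi^2$. The next lemma bounds the average curvature of the level sets of any convex function.

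**Lemma 3.** *Let $x=x_0+dz\in\mathbb R^m$, where $d>0$ and $z$ has independent coordinates with density $\rho$. Let $g$ be convex and finite near the support of $x$. Let $P$ be the projection onto $\nabla g(x)^\perp$, with $P=I$ if the gradient vanishes. There is a random variable $\chi\ge0$ such that*
$$\operatorname{tr}\big(P\nabla^2g(x)P\big)=\chi\,|\nabla g(x)|\quad\text{almost surely},\qquad\mathbb E\chi\le\pi\sqrt m/d.$$

*Proof.* See Appendix F.

## Appendix B. Proof of Theorem 1

The chosen weights satisfy the hypotheses of Lemma 2, with $\Xi=4\Theta$. Taking $\tau=0$ gives the bound on $\kappa$.

For the second claim, put $H=\widehat X-X$ and $f=f_{\Lambda,\Gamma}$. Then $\|\mathcal R_\Omega H\|_F\le2e$ and $f(X+H)\le f(X)$. Since $f$ is a norm dominated by the nuclear norm,
$$f(X_r+H)\le f(X_r)+2\|X_{r^+}\|_*.$$
Apply Lemma 2 at $X_r$. ∎

## Appendix C. Proof of Theorem 2

We construct null vectors of $\mathcal R_\Omega$ and show that one of them becomes a descent direction after a small correction.

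### A. The random matrix

Let $\omega_j$ be the smallest member of $\{2^m/n:m=0,1,\dots\}$ that is at least $|\widetilde V^Te_j|^2/r$. Then $1\le\sum_j\omega_j\le3$. Define a positive diagonal matrix $D$ by $D_{jj}^2=\omega_j/\sum_i\omega_i$. It satisfies
$$\operatorname{tr}D^2=1,\qquad\frac{|\widetilde V^Te_j|^2}{3r}\le D_{jj}^2\le\frac{2\mu}n.\tag{9}$$
Let $d_1,\dots,d_L$ be its distinct diagonal values, taken on index sets $I_1,\dots,I_L$. Distinct values differ by a factor of at least $\sqrt2$. Together with Cauchy–Schwarz, this gives
$$L\lesssim\log(2\mu),\qquad\sum_md_m\lesssim\sqrt{\mu/n},\qquad\sum_md_m\sqrt{|I_m|}\le\sqrt L.\tag{10}$$

Let $A,B\in\mathbb R^{n\times r}$ have independent entries with density $\rho$, and set
$$U=\widetilde U+n^{-1/2}A\operatorname{diag}(s),\qquad V=\widetilde V+DB\operatorname{diag}(t),\qquad X=UV^T.$$
Write $u_k,v_k$ for the columns of $U,V$. The pair $(U,V)$ has a density on $\mathbb R^{2nr}$.

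Each of the matrices $W_U=[\widetilde U,\ A/(\sigma\sqrt n)]$ and $W_V=[\widetilde V,\ DB/\sigma]$ has expected Gram matrix $I_{2r}$. Each has independent rows of squared norm at most $17\mu r/n$. By Chernoff's inequality, both Gram matrices lie between $\frac12I$ and $\frac32I$, except with probability $n^{-8}$.

On this event, (5) holds with $\eta=34\mu$, because $W_U,W_V$ span $\breve{\mathcal U},\breve{\mathcal V}$. Next,
$$P_{\mathcal U^\perp}\widetilde U=-n^{-1/2}P_{\mathcal U^\perp}A\operatorname{diag}(s),\qquad\|A\|^2/n\le\tfrac32\sigma^2<1,$$
and likewise for $V$. This gives (4). Finally, $U=W_U[I,\ \sigma\operatorname{diag}(s)]^T$ and the analogous formula for $V$ give
$$\tfrac12I\preceq U^TU\preceq2I,\qquad\tfrac12I\preceq V^TV\preceq2I.\tag{11}$$
In particular, $X\in\mathcal C$.

Call $\Omega$ *regular* if it has the following three properties:

- Every row and column contains at most $2np$ observed positions.
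- $\|M-p\mathbf 1\mathbf 1^T\|\le C\sqrt{np}$.
- Conditionally on $\Omega$, (7) and (11) hold with probability at least $1-n^{-3}$.

By the binomial tail bound, the spectral gap, Lemma 1 and Markov's inequality, $\Omega$ is regular with probability at least $1-n^{-3}$. From now on, fix a regular $\Omega$ and a function $f$ as in the theorem.

### B. Width of the subdifferential

Put $F(U,V)=f(UV^T)$. This function is convex in each factor separately. Locally, $f$ is a supremum of affine functions with slopes of Frobenius norm at most some $b$. Hence $F+\frac b2(\|U\|_F^2+\|V\|_F^2)$ is locally convex. By Alexandrov's theorem, $F$ almost surely has a second-order expansion at $(U,V)$.

At such a point, the differentiability of $F$ and the local Lipschitz property of $f$ show that $f'(X;\cdot)$ is linear on $T=\{\dot UV^T+U\dot V^T\}$. Let $G\in T$ represent this linear functional. Then
$$\xi_k:=\nabla_{u_k}F=Gv_k,\qquad\zeta_k:=\nabla_{v_k}F=G^Tu_k.$$
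When (11) holds,
$$\sum_k|\xi_k||\zeta_k|\le\|GV\|_F\|G^TU\|_F\le2\|G\|_F^2.\tag{12}$$

Define $w(N)=f'(X;N)+f'(X;-N)$, the width of $\partial f(X)$ in direction $N$. It is a seminorm that vanishes on $T$. Let $\Phi_k,\Psi_k\succeq0$ be the diagonal blocks of the Hessian of $F$ that belong to $u_k,v_k$. We claim that, for every $k$ and all $x,y\in\mathbb R^n$,
$$w(xy^T)\le2\sqrt{(x^T\Phi_kx)(y^T\Psi_ky)}.\tag{13}$$

Replace $(u_k,v_k)$ once by $(u_k+\tau x,v_k+\tau y)$ and once by $(u_k-\tau x,v_k-\tau y)$. The two resulting matrices have average $X+\tau^2xy^T$. By convexity,
$$\tau^2f'(X;xy^T)\le f(X+\tau^2xy^T)-f(X)\le\frac{\tau^2}2\left(x^T\Phi_kx+y^T\Psi_ky+2x^T\nabla^2_{u_kv_k}F\,y\right)+o(\tau^2).$$
Add the same inequality for $-y$, divide by $\tau^2$, and let $\tau\to0$. The mixed terms cancel, leaving $w(xy^T)\le x^T\Phi_kx+y^T\Psi_ky$. Replacing $(x,y)$ by $(ax,y/a)$ and optimizing over $a>0$ proves (13).

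We also need to deal with the set $\mathcal S$ of global minimizers of $f$. We claim that, almost surely, $X\notin\mathcal S$ or $X\in\operatorname{int}\mathcal S$. Suppose that $X\in\mathcal S\setminus\operatorname{int}\mathcal S$. Then some $N\ne0$ satisfies $\langle N,Z-X\rangle\le0$ for all $Z\in\mathcal S$. The function
$$(\dot U,\dot V)\mapsto\langle N,\dot UV^T+U\dot V^T\rangle+\langle N,\dot U\dot V^T\rangle$$
is positive on a set of density $1/2$ at the origin. This is clear if its linear part is nonzero. Otherwise it is a nonzero bilinear form, which is odd in $\dot U$. Thus $(U,V)$ is not a density point of $\{(U',V'):U'V'^T\in\mathcal S\}$, and Lebesgue's density theorem proves the claim.

### C. Curvature bounds

Let $\hat\xi_k=\xi_k/|\xi_k|$. Let $\hat\zeta_{km}$ be the normalization of the vector that equals $\zeta_k$ on $I_m$ and vanishes elsewhere. We define the normalization of zero to be zero. Put
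$$P_k=I-\hat\xi_k\hat\xi_k^T,\qquad P_k'=I-\sum_m\hat\zeta_{km}\hat\zeta_{km}^T.$$

Apply Lemma 3 to $u_k$, with $d=s_k/\sqrt n$, conditionally on all other variables. Apply it in the same way to the coordinates of $v_k$ in each $I_m$, with $d=t_kd_m$, and sum these identities with weights $d_m^2$. Since $P_k'$ is block diagonal, (10) yields random variables $\chi_k,\chi_k'\ge0$ with
$$\begin{aligned}\frac1n\operatorname{tr}(P_k\Phi_kP_k)&\le\frac{\chi_k|\xi_k|}{s_k},&\qquad\mathbb E\chi_k&\le\pi,\\ \operatorname{tr}(D^2P_k'\Psi_kP_k')&\le\frac{\chi_k'|\zeta_k|}{t_k},&\qquad\mathbb E\chi_k'&\le\pi\sqrt L.\end{aligned}\tag{14}$$

Set $K=2\pi L^{1/4}/\delta$ and $\mathcal J=\{k:\sqrt{\chi_k\chi_k'}\le K\}$. Cauchy–Schwarz and Markov's inequality give $\mathbb P(k\notin\mathcal J)\le\delta/2$. A second use of Markov's inequality shows that
$$\Theta':=\sum_{k\in\mathcal J}s_kt_k\ge\Theta/2\tag{15}$$
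with probability at least $1-\delta$.

Fix $(U,V)$ for which (7), (11), (15) and all the almost sure statements above hold. This excludes probability at most $\delta+n^{-3}$. The rest of the proof is deterministic.

### D. Null vectors

For $1\le i\le n$ and $1\le l\le r$, define
$$y=y_{il}=\operatorname{diag}(v_l)(M-p\mathbf 1\mathbf 1^T)^Te_i,$$
$$Z=Z_{il}=e_iv_l^T-\mathcal P_\Omega(e_iv_l^T)=(1-p)e_iv_l^T-e_iy^T.$$
Then $\mathcal P_\Omega Z=0$. Since $e_iv_l^T\in T$ and $p\le1/2$, (7) and (11) give
$$\|Z\|_F^2\ge(1-\tfrac32p)|v_l|^2\ge\tfrac18.\tag{16}$$
If $X\in\operatorname{int}\mathcal S$, a small multiple of $Z$ shows that $\kappa=\infty$. We may therefore assume $X\notin\mathcal S$, so that (8) applies.

Let $\operatorname{Av}$ denote the uniform average over $(i,l)$. By (9),
$$\sum_lv_l(j)^2\le2|\widetilde V^Te_j|^2+2rD_{jj}^2\le8rD_{jj}^2.$$
The spectral gap then gives
$$\operatorname{Av}\,yy^T\preceq\frac{\|M-p\mathbf 1\mathbf 1^T\|^2}{nr}\sum_l\operatorname{diag}(v_l)^2\preceq CpD^2.\tag{17}$$

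The bounds (14) control only the ranges of $P_k$ and $P_k'$. We therefore approximate $e_iy^T$ by the convex combination
$$N=\sum_{k\in\mathcal J}\frac{s_kt_k}{\Theta'}N_k,\qquad N_k=(P_ke_i)(P_k'y)^T.$$

*The width in direction $N$ is small.* For $k\in\mathcal J$, combine (13), (14), (17) and Cauchy–Schwarz:
$$\operatorname{Av}\,w(N_k)\lesssim K\sqrt{\frac{p\,|\xi_k||\zeta_k|}{s_kt_k}}.$$
Sum over $k$, and use Cauchy–Schwarz with (12) and (15):
$$\operatorname{Av}\,w(N)\lesssim\frac{K\sqrt p}{\Theta'}\sum_{k\in\mathcal J}\sqrt{s_kt_k}\sqrt{|\xi_k||\zeta_k|}\lesssim K\sqrt{p/\Theta}\;\|G\|_F.\tag{18}$$

*The matrix $N$ is close to $e_iy^T$.* Define a norm by $\|E\|_\Omega^2=\|E\|_F^2+p^{-1}\|\mathcal P_\Omega E\|_F^2$. We have the identity
$$e_iy^T-N_k=\hat\xi_k(i)\,\hat\xi_ky^T+\sum_m\langle y,\hat\zeta_{km}\rangle\,(P_ke_i)\hat\zeta_{km}^T.\tag{19}$$
For the first term, $\operatorname{Av}\hat\xi_k(i)^2\le1/n$. By (9) and (17), $\operatorname{Av}y(j)^2\lesssim\mu p/n$ for each $j$. Each row of $\Omega$ has at most $2np$ positions, so
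$$\operatorname{Av}\|\hat\xi_ky^T\|_\Omega^2\lesssim\mu p.$$
For the other terms, (17) gives $\operatorname{Av}\langle y,\hat\zeta_{km}\rangle^2\lesssim pd_m^2$. The bound on the columns of $\Omega$ gives $\operatorname{Av}\|e_i\hat\zeta_{km}^T\|_\Omega^2\le3$. Moreover,
$$\operatorname{Av}\|\hat\xi_k(i)\,\hat\xi_k\hat\zeta_{km}^T\|_\Omega^2\le(1+1/p)/n\le1.$$
Hence $\operatorname{Av}\|(P_ke_i)\hat\zeta_{km}^T\|_\Omega^2\le8$.

Apply Cauchy–Schwarz to each term of (19), use (10), and take the convex combination over $k$. Since $\mu/n\le1/r\le1/\Theta$,
$$\operatorname{Av}\|e_iy^T-N\|_\Omega\lesssim\sqrt{\mu p/n}\le\sqrt{p/\Theta}.\tag{20}$$

### E. The descent direction

Put $\varepsilon=C_1K\sqrt{p/\Theta}$ with $C_1$ sufficiently large. By (18), (20) and Markov's inequality, some pair $(i,l)$ satisfies both
$$w(N)\le\varepsilon\|G\|_F\qquad\text{and}\qquad\|e_iy^T-N\|_\Omega\le\varepsilon.$$
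For this pair, let $H_0=(1-p)e_iv_l^T-N$. Since $w$ vanishes on $T$, we have $w(H_0)=w(N)$. Thus $f'(X;aH_0)\le\varepsilon\|G\|_F$ for some sign $a\in\{-1,1\}$. Put
$$H=aH_0-\varepsilon\,G/\|G\|_F,$$
omitting the second term if $G=0$. Subadditivity gives $f'(X;H)\le0$.

By (7), $\|G\|_\Omega\le2\|G\|_F$, and so $\|H-aZ\|_\Omega\le3\varepsilon$. Together with (16) and $\mathcal P_\Omega Z=0$, this yields
$$\|H\|_F\ge\tfrac13-3\varepsilon,\qquad\|\mathcal R_\Omega H\|_F\le3\varepsilon/\sqrt p.$$
If $\varepsilon\le1/18$, then (8) gives
$$\kappa(f,X)\ge\frac{\sqrt p}{18\varepsilon}=\frac{\sqrt\Theta}{18C_1K}.$$

For any value of $\varepsilon$, one of $\pm X\in T$ has a non-positive directional derivative. Hence (7) and (8) give $\kappa(f,X)\ge\sqrt{2p/3}$. If $\varepsilon>1/18$, then $\sqrt\Theta/K\lesssim\sqrt p$, so this bound suffices.

In both cases $\kappa(f,X)\gtrsim\sqrt p+\sqrt\Theta/K$. Since $K\lesssim\log^{1/4}(2\mu)/\delta$, the theorem follows. ∎

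## Appendix D. Proof of Theorem 3

**(a)** Put $m=(r^{-1}\sum_ks_k^2t_k^2)^{1/2}$, and choose
$$\lambda^4=m|s|/|t|,\qquad\gamma^4=m|t|/|s|.$$
Since $m\le|t|/\sqrt r$ and $|s|\le\sqrt r$, we have $\lambda\le1$. Likewise $\gamma\le1$. Chebyshev's sum inequality for the non-increasing sequences $s_k^2,t_k^2$ gives $|s||t|\le rm$. Therefore
$$\Xi=2rm+2|s||t|\le4rm\le4\sqrt r\,\Theta,$$
and Lemma 2 applies.

**(b)** Let $h_1,\dots,h_{2r}$ be orthonormal columns of a normalized Hadamard matrix. Take $\widetilde U=\widetilde V=[h_1,\dots,h_r]$ and $X=\sum_ku_kv_k^T$, where
$$u_1=\sqrt{1-1/r}\;h_1+r^{-1/2}h_{r+1},\qquad u_k=h_k\quad(k\ge2),\qquad v_k=h_{r+k}.$$
Then $\mu=1$, $X\in\mathcal C$ and $\Theta\le2r^{-1/2}$. Theorem 1 gives the multi-weight bound.

Now assume (7), an event that does not involve the weights, and let $f=f_{\lambda,\gamma}$. We have $Q_Vv_k=v_k$, and the vectors $Q_Uu_k$ are orthogonal. The formula for the subdifferential of the nuclear norm shows that $f'(X;\cdot)=\langle G,\cdot\rangle$ on $T$, where
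$$G=\sum_k\frac{Q_U^2u_k}{|Q_Uu_k|}\,v_k^T\in T.$$
With $x=(r-1)\lambda^2$,
$$\|G\|_F^2=x+\frac{1+\lambda^2x}{1+x}\ge x+\frac1{1+x}\ge1.$$

Put $\beta=\sqrt{3p/2}$. Choose $v=\pm v_1$ so that $\langle G,e_1v^T\rangle\le0$, and let
$$H=e_1v^T-\mathcal P_\Omega(e_1v^T)-\beta\,G/\|G\|_F.$$
The matrix $\mathcal P_\Omega(e_1v^T)$ has rank at most one, so (7) bounds its nuclear norm by $\beta$. Hence $f'(X;H)\le\beta-\beta\|G\|_F\le0$. By (7) and $p\le1/10$,
$$\|\mathcal R_\Omega H\|_F\le\beta^2/p=\tfrac32,\qquad\|H\|_F\ge\sqrt{1-\beta^2}-\beta\ge\tfrac12.$$
Since $f(X)>f(0)$, (8) gives $\kappa(f,X)\ge1/3$. ∎

## Appendix E. Proof of Lemma 2

*A small subgradient.* Write $f=f_{\Lambda,\Gamma}$. Take a compact singular value decomposition $Q_UXQ_V=\bar U\bar\Sigma\bar V^T$, and put $G=Q_U\bar U\bar V^TQ_V$.

The matrix $Q_U$ preserves $\breve{\mathcal U}$ and is the identity on its orthogonal complement. The same holds for $Q_V$ and $\breve{\mathcal V}$. Thus $G=P_{\breve{\mathcal U}}GP_{\breve{\mathcal V}}$. Since $\|G\|\le1$, (5) gives $\|G\|_\sharp\le1$.

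If $N\in\breve T^\perp$ and $\|N\|\le1$, then $Q_UNQ_V=N$, and $\bar U\bar V^T+N$ is a subgradient of the nuclear norm at $Q_UXQ_V$. Write $H_\perp=\mathcal P_{\breve T^\perp}H$. Optimizing over $N$ gives
$$\langle G,H\rangle+\|H_\perp\|_*\le f(X+H)-f(X)\le\tau.\tag{21}$$

To bound $\|G\|_F$, write
$$\bar U^TQ_U^2\bar U=\bar U^T\widetilde U\Lambda^2\widetilde U^T\bar U+\bar U^TP_{\widetilde{\mathcal U}^\perp}\bar U.$$
The $k$th largest eigenvalue of the first term is at most $\lambda_k^2$. Since $\widetilde U^T\bar U$ is square, the second term has the same eigenvalues as $\widetilde U^T(I-\bar U\bar U^T)\widetilde U$. The columns of $\bar U$ span $Q_U\mathcal U$, and for $x\in\mathbb R^r$,
$$\operatorname{dist}(\widetilde Ux,\,Q_U\mathcal U)=\operatorname{dist}(Q_U\widetilde U\Lambda^{-1}x,\,Q_U\mathcal U)\le\operatorname{dist}(\widetilde U\Lambda^{-1}x,\,\mathcal U)\le|\operatorname{diag}(s)\Lambda^{-1}x|$$
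by (4). So the $k$th largest eigenvalue of the second term is at most $s_k^2/\lambda_k^2$.

Decompose $\bar V^TQ_V^2\bar V$ in the same way. Von Neumann's trace inequality, applied to the four resulting products, gives
$$\|G\|_F^2=\operatorname{tr}\big[(\bar U^TQ_U^2\bar U)(\bar V^TQ_V^2\bar V)\big]\le\Xi.\tag{22}$$

*A certificate of small norm.* Let $J=\lceil\log_2(6n)\rceil$ and $q_j=\frac p2(2^{-j}+1/J)$ for $1\le j\le J$. Since $\sum_jq_j\le p$, we may realize $\Omega$ as a superset of independent Bernoulli sets with rates $q_j$. Let $\mathcal R_j$ be their rescaled sampling operators. Define
$$\Delta_0=G,\qquad\Delta_j=\mathcal P_{\breve T}(\mathcal I-\mathcal R_j)\Delta_{j-1},\qquad\Pi=\sum_{j=1}^J\mathcal R_j\Delta_{j-1}.$$
Then $\Pi$ is supported on $\Omega$, and $G=\Pi-\mathcal P_{\breve T^\perp}\Pi+\Delta_J$.

By (6), Lemma 1 applies at each step, conditionally on the earlier steps. With probability at least $1-n^{-8}$, all these applications succeed and (7) holds. Both $\|\Delta_j\|_F$ and $\|\Delta_j\|_\sharp$ then shrink by a factor of at least two at each step. Using $\|G\|_F\le\sqrt r$, we get
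$$\|\mathcal P_{\breve T^\perp}\Pi\|\le\sum_j\|(\mathcal R_j-\mathcal I)\Delta_{j-1}\|\le\frac14,\qquad\|\Delta_J\|_F\le\frac{\sqrt r}{6n}\le\frac{\sqrt p}6.$$
Using $q_j\ge p2^{-j-1}$ and (22), we also get
$$\|\Pi\|_F\le\sum_j\sqrt{\frac3{2q_j}}\;2^{1-j}\|G\|_F\le9\sqrt{\Xi/p}.$$

*The error bound.* By (7),
$$\|\mathcal P_{\breve T}H\|_F\le\sqrt{2/p}\,\big(\|\mathcal P_\Omega H\|_F+\|H_\perp\|_*\big).\tag{23}$$
Since $\Delta_J\in\breve T$, the decomposition of $G$ gives
$$|\langle G,H\rangle|\le9\sqrt{\Xi/p}\,\|\mathcal P_\Omega H\|_F+\tfrac14\|H_\perp\|_*+\tfrac14\big(\|\mathcal P_\Omega H\|_F+\|H_\perp\|_*\big).$$
Substituting this into (21) yields
$$\|H_\perp\|_*\lesssim\tau+\big(1+\sqrt{\Xi/p}\big)\|\mathcal P_\Omega H\|_F.$$
The lemma follows from (23) and $\mathcal P_\Omega=p\mathcal R_\Omega$. ∎

## Appendix F. Proof of Lemma 3

By translation and scaling, we may take $x_0=0$ and $d=1$. Let $g_\tau$ be the convolution of $g$ with a smooth non-negative mollifier of radius $\tau$. For small $\tau$, it is smooth and convex near $[-1,1]^m$.

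At each point where $g$ has a second-order expansion, $\nabla g_\tau\to\nabla g$ and $\nabla^2g_\tau\to\nabla^2g$ as $\tau\to0$. This follows by convolving the remainder, which is $o(\tau^2)$ on the support of the mollifier, with the first two derivatives of the mollifier.

Fix $\beta>0$, and put $\nu=(|\nabla g_\tau|^2+\beta^2)^{1/2}$ and $\varphi=\nabla g_\tau/\nu$. Then $|\varphi|\le1$, and convexity gives
$$\operatorname{div}\varphi=\frac1\nu\left(\operatorname{tr}\nabla^2g_\tau-\frac{\nabla g_\tau^T\,\nabla^2g_\tau\,\nabla g_\tau}{\nu^2}\right)\ge0.$$
The product density vanishes on the boundary of the cube. Integration by parts therefore gives
$$\mathbb E\operatorname{div}\varphi(z)=-\mathbb E\sum_j\varphi_j(z)\frac{\rho'(z_j)}{\rho(z_j)}\le\left(\sum_j\mathbb E\frac{\rho'(z_j)^2}{\rho(z_j)^2}\right)^{1/2}=\pi\sqrt m.$$

Let $\tau\to0$. The almost sure limit of $\operatorname{div}\varphi$ is at least $\operatorname{tr}(P\nabla^2gP)/(|\nabla g|^2+\beta^2)^{1/2}$. Fatou's lemma yields
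$$\mathbb E\,\frac{\operatorname{tr}(P\nabla^2gP)}{(|\nabla g|^2+\beta^2)^{1/2}}\le\pi\sqrt m.$$
As $\beta\downarrow0$, the integrand increases to a limit $\chi$, and monotone convergence gives $\mathbb E\chi\le\pi\sqrt m$. In particular, $\chi$ is finite almost surely. The numerator therefore vanishes almost surely on $\{\nabla g=0\}$, so the stated identity holds there as well. ∎
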